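# The minimax separation for graph-based clustering of curve time series under finite moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Chen and Dong (2021) cluster $K$ regional curves of length $T$ by cutting an approximate shortest Hamiltonian path. Under a fourth moment condition, they show that the clusters are recovered exactly if the mean curves are further apart than the noise level and $K$ is small relative to $T$. We determine the smallest separation at which any method recovers the clusters exactly. Suppose that the errors have a bounded $q$th moment, $q>2$, and that there are at most $N$ classes, each of size at least $m$. At a fixed confidence level, the minimax Euclidean separation is of order
$$\Big(\frac{T\log K}{m}\Big)^{1/4}+\{K\min(N,T)\}^{1/q}+\Big(\frac{KT^{1/m}}{m}\Big)^{1/q}.$$
The bounds are nonasymptotic, and their constants depend only on $q$. The Hamiltonian path attains this rate when $m=1$, but it can lose a power of $T$ otherwise. A method based on a shortest cycle cover attains the rate in polynomial time when $m\ge2$ is bounded, and a refinement attains it for all larger $m$. With four moments, a bounded number of classes, $m\ge\log T$ and a fixed root mean square separation, the admissible number of regions increases from $o(T)$ to $o(T^2)$, which is best possible.

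## 1 Introduction

Infection counts are recorded in many regions, and the curve of a single region is noisy. Pooling regions that share a mean curve reduces the noise, provided that the right regions are pooled. Clustering is therefore the first step in fitting the clustering-segmented autoregressive sigmoid (CSAS) model of Shi, Chen and Dong (2021). Reported counts contain occasional very large errors, so a moment condition suits them better than a Gaussian assumption.

The main theorem of that paper concerns independent and identically distributed (i.i.d.) errors with variance $v$ and a finite fourth moment. It assumes that the root mean square distance between different mean curves exceeds $2\eta$, where
$$\eta^2>2v,\qquad K\ll(\eta^2-2v)^2T. \tag{1}$$
It concludes that cutting the path at $\eta$ recovers the classes with probability tending to one. This leaves open how far (1) can be weakened, and whether another method can do better.

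For Gaussian errors these questions are well understood. Sharp thresholds were obtained by Ndaoud (2022) for two classes, and by X. Chen and Yang (2021) and J. Chen and Yang (2026) for up to logarithmically many classes. For a known and arbitrary number $N$ of balanced classes, Even, Giraud and Verzelen (2024) showed that the optimal squared separation is of order $\log K+\sqrt{TN\log K/K}$. They also showed that single linkage succeeds at $\log K+\sqrt{T\log K}$.

Less is known for heavy tails. Sarkar and Ghosh (2016) prove perfect clustering for a fixed sample as the dimension grows. Diakonikolas, Kane, Lee and Pittas (2023) cluster most of the points of a mixture with bounded covariances. Jana, Fan and Kulkarni (2024) obtain optimal mislabeling rates, and hence conditions for exact recovery, under general tails. They assume a bounded dimension and a bounded number of classes of similar sizes, and they leave the high-dimensional case open. We know of no earlier matching upper and lower bounds under moment conditions when these quantities are unrestricted.

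This paper makes four contributions: (1) it finds the minimax separation jointly in $K,T,N,m$ and the confidence level, for every $q>2$; (2) it weakens condition (1) for the original algorithm to one that is optimal when singleton classes are allowed; (3) it gives a polynomial-time method with a better rate for $m\ge2$, which does not need identically distributed errors; (4) it shows that no choice of threshold lets the original algorithm match that rate.

## 2 Main results

We observe
$$Z_{j,t}=\mu_{j,t}+\varepsilon_{j,t},\qquad 1\le j\le K,\quad 1\le t\le T.$$
Let $Z_j,\mu_j\in\mathbb R^T$ be the observed curve and the mean curve of region $j$. The regions are divided by an unknown partition $\mathcal C$ into classes, and $i\sim j$ means that $i$ and $j$ are in the same class. The very strict purity score of Shi, Chen and Dong (2021) for an estimated partition $\mathcal A$ is
$$S^*(\mathcal A,\mathcal C)=\frac1K\sum_{A\in\mathcal A}\max_{C\in\mathcal C}|A\cap C|-\frac{\big||\mathcal A|-|\mathcal C|\big|}{\max(|\mathcal A|,|\mathcal C|)}.$$
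It equals 1 if and only if $\mathcal A=\mathcal C$.

**Assumption 1.** The $\varepsilon_{j,t}$ are i.i.d. with mean zero and $E|\varepsilon_{j,t}|^q\le\sigma^q$, where $q>2$.

**Assumption 2.** There are at most $N$ classes, and each contains at least $m$ regions. If $i\sim j$ then $\mu_i=\mu_j$. Otherwise $\|\mu_i-\mu_j\|\ge\Delta>0$.

The norm is Euclidean, so the root mean square separation is $\Delta/\sqrt T$. For $0<\alpha\le1/8$, put $\ell=\log(K/\alpha)$ and
$$\psi_1=\Big(\frac{T\ell}{m}\Big)^{1/4},\qquad \psi_2=\Big\{\frac{K\min(N,T)}{\alpha}\Big\}^{1/q},\qquad \psi_3=\Big\{\frac Km\Big(\frac T\alpha\Big)^{1/m}\Big\}^{1/q}.$$
Let $\Psi=\max(\psi_1,\psi_2,\psi_3)$.

**Theorem 1.** Let $N\ge2$, $Nm\le K$ and $K>\max(N,2m)$. There are positive constants $c_q$ and $C_q$, depending only on $q$, with the following properties.

(i) If $\Delta\ge C_q\sigma\Psi$, then a method that uses only the data and $(q,m,\Delta)$ satisfies $P\{S^*(\mathcal A,\mathcal C)=1\}\ge1-\alpha$ under every model obeying Assumptions 1–2.

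(ii) If $\Delta\le c_q\sigma\Psi$, then there is an error law obeying Assumption 1 under which every method has $P\{S^*(\mathcal A,\mathcal C)=1\}<1-\alpha$ for some means obeying Assumption 2. This holds even if the method knows the error law.

**Remark 1.** Each term has its own cause. The term $\psi_1$ is the cost of learning a mean curve from $m$ regions, and it is familiar from the Gaussian case. Below $\psi_2$, one large error can move a region into another class. Below $\psi_3$, $m$ large errors at a common time can imitate an entire class.

**Remark 2.** For fixed $\alpha$ and $N$, the heavy-tail cost is $(KT)^{1/q}$ when $m=1$, $(KT^{1/2})^{1/q}$ when $m=2$, $(KT^{1/3})^{1/q}$ when $m=3$, and so on. Each additional member of the smallest class changes the exponent of $T$. Under Gaussian errors it would change only a constant.

**Remark 3.** The classes may be arbitrarily unbalanced and their number is unknown. The mean curves need not be smooth or bounded.

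Section 2.1 gives the concentration bounds. Part (i) is proved in Section 2.2 for $m=1$, in Section 2.3 for $2\le m<10^4$, and in Section 2.4 for $m\ge10^4$. Part (ii) is proved in Section 2.5. In all proofs we rescale so that $\sigma=1$. The letters $c$ and $C$ denote positive constants that depend only on $q$ and may change between occurrences. Ties are broken by a fixed rule.

### 2.1 Concentration

Let $\tau^q\ge K/\alpha$, so that $1\le\ell\le q\log\tau$. Let $\xi_{j,t}$ be independent mean-zero elements of a separable real Hilbert space, with
$$\|\xi_{j,t}\|\le2\tau,\qquad E\|\xi_{j,t}\|^q\le2^q. \tag{2}$$
Write $\xi_j=(\xi_{j,t})_{t\le T}$. Inner products of such sequences are summed over $t$.

**Lemma 1.** Fix a sequence $u=(u_t)$, a set $I$ of at most $k$ regions, signs $s_i=\pm1$, and $x\ge1$.

(a) If $\max_t\|u_t\|\le c\ell/\tau$, then $Ee^{\langle u,\xi_j\rangle}\le e^{C\|u\|^2}$.

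(b) With probability at least $1-2e^{-xk\ell}$, we have $|\langle u,\sum_{i\in I}s_i\xi_i\rangle|\le Cxk\tau\|u\|$.

(c) With probability at least $1-2e^{-xk\ell}$,
$$\Big|\sum_{i\ne i'\in I}s_is_{i'}\langle\xi_i,\xi_{i'}\rangle\Big|\le C\big(xk^2\tau^2+kT\ell/\tau^2\big).$$

*Proof of Lemma 1.* Let $\lambda=(q-2)\ell/(4q\tau)$. Splitting at $\|\xi_{j,t}\|=\sqrt\tau$ gives
$$E\big(\|\xi_{j,t}\|^2e^{\lambda\|\xi_{j,t}\|}\big)\le4e^{\lambda\sqrt\tau}+2^q\tau^{-(q-2)/2}e^{2\lambda\tau}\le C,$$
because $\ell\le q\log\tau$. Part (a) follows from $e^y\le1+y+y^2e^{|y|}/2$ and independence over $t$. For (b), apply (a) to $\pm\lambda u/\|u\|$, and use Markov's inequality and $\lambda^2\le C\ell$.

For (c), let $Y$ and $Y'$ be the signed sums over two disjoint subsets of $I$. Now let $\lambda=c\ell/(k\tau^2)$ with $c$ small. Since $\|Y'_t\|\le2k\tau$, part (a) applies conditionally on $Y'$ and gives
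$$Ee^{\pm\lambda\langle Y,Y'\rangle}\le\prod_tEe^{a\|Y'_t\|^2},\qquad a=Ck\lambda^2.$$

We use Theorem 3.5 of Pinelis (1994): a sum of independent mean-zero Hilbert space variables with norms at most $b_i$ has norm at least $y$ with probability at most $2\exp\{-y^2/(2\sum b_i^2)\}$. It yields $E\|Y'_t\|^{2p}\le2\,p!\,(8k\tau^2)^p$ for integers $p\ge1$. We also have $E\|Y_t'\|^2\le4k$.

Put $b=ak=Cc^2\ell^2/\tau^4$ and $z=8b\tau^2$. If $c$ is small, then $z\le1/2$. Moreover $z^3\le Cb\ell^4/\tau^2\le Cb$. Since $e^y\le1+2y+2\sum_{p\ge3}y^p/p!$ for $y\ge0$,
$$Ee^{a\|Y'_t\|^2}\le1+8b+8z^3\le e^{Cb}.$$
Hence $Ee^{\pm\lambda\langle Y,Y'\rangle}\le\exp(CT\ell^2/\tau^4)$.

We finish by the usual decoupling argument. The sum $U$ in (c) is four times the average of $\langle Y,Y'\rangle$ over all splittings of $I$ into two parts. Jensen's inequality gives the same bound for $Ee^{\pm\lambda U/4}$, and Markov's inequality gives (c). ∎

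Take $k=x=2$ and sum over pairs. For any fixed $\nu_1,\dots,\nu_K$, with probability at least $1-\alpha/8$, all $i\ne j$ satisfy
$$|\langle\nu_i-\nu_j,\xi_i-\xi_j\rangle|\le C\tau\|\nu_i-\nu_j\|,\qquad|\langle\xi_i,\xi_j\rangle|\le C(\tau^2+T\ell/\tau^2). \tag{3}$$

### 2.2 Clustering by the Hamiltonian path

The method of Shi, Chen and Dong (2021) uses the path of Biswas, Mukhopadhyay and Ghosh (2014). Edges are examined in increasing order of their lengths $\|Z_i-Z_j\|/\sqrt T$. An edge is accepted unless it would create a cycle or a vertex of degree three. Edges longer than $\theta$ are then removed, and the components form $\mathcal A$.

Put $v=E\varepsilon_{1,1}^2$ and $\Psi_0=\max\{(T\ell)^{1/4},(KT/\alpha)^{1/q}\}$. This is the value of $\Psi$ at $m=1$.

**Theorem 2.** Under Assumptions 1–2 there is $C_0=C_0(q)$ such that, with probability at least $1-\alpha$, the path method returns $\mathcal C$ for every $\theta>0$ with
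$$C_0\sigma^2\Psi_0^2\le T(\theta^2-2v)\le\Delta^2/3. \tag{4}$$
If $N<K$ and $\Delta^2\ge12C_0\sigma^2\Psi_0^2$, then on the same event (4) holds for the threshold given by $T\hat\theta^2=\min_{i\ne j}\|Z_i-Z_j\|^2+\Delta^2/4$.

*Proof of Theorem 2.* Take $\tau=4\Psi_0$, and let $\xi_{j,t}$ be $\varepsilon_{j,t}1\{|\varepsilon_{j,t}|\le\tau\}$ minus its mean. These variables satisfy (2). Except with probability $KT\tau^{-q}\le\alpha/16$, no error is truncated, and then $\varepsilon_i-\varepsilon_j=\xi_i-\xi_j$ for all $i,j$.

Let $r_j=\|\xi_j\|^2$. Then $|Er_j-Tv|\le2T\tau^{2-q}\le2\tau^2$. We claim that $\max_j|r_j-Er_j|\le C\tau^2$ with probability at least $1-\alpha/4$.

If $q\le4$, this follows from $\operatorname{Var}r_j\le16T\tau^{4-q}$ and Chebyshev's inequality. If $q>4$, apply Lemma 1(a) to $(\xi_{j,t}^2-E\xi_{j,t}^2)/4$, with $(q/2,\tau^2)$ in place of $(q,\tau)$. This gives
$$E\exp\{\pm c\ell(r_j-Er_j)/\tau^2\}\le\exp(CT\ell^2/\tau^4)\le e^{C\ell},$$
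and the claim follows from Markov's inequality.

Combine this with (3) for $\nu_j=\mu_j$. With probability at least $1-\alpha$, and with $\kappa=C\tau^2$,
$$\big|\|Z_i-Z_j\|^2-2Tv\big|\le\kappa\quad(i\sim j,\ i\ne j),\qquad\|Z_i-Z_j\|^2-2Tv\ge\Delta^2/2-\kappa\quad(i\not\sim j).$$
Define $C_0$ by $C_0\Psi_0^2=3\kappa$. Under (4), an edge has length at most $\theta$ exactly when it lies within a class.

All within-class edges are therefore examined first. After that, each class forms a single path. Otherwise the edge between endpoints of two different pieces would have been accepted when it was examined. All later edges are removed, so $\mathcal A=\mathcal C$.

If $N<K$, some class has two members. The minimum defining $\hat\theta$ is then within $\kappa\le\Delta^2/36$ of $2Tv$, which gives (4). ∎

This proves Theorem 1(i) for $m=1$. It also contains the theorem of Shi, Chen and Dong (2021). Indeed, for $q=4$ we have $\Psi_0^2=\sqrt{KT/\alpha}$, so their assumptions imply (4) with $\theta=\eta$ and $\alpha\to0$ slowly.

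### 2.3 Clustering by a cycle cover

For $m\ge2$ we must tolerate errors much larger than $\Delta$. We first cap the contribution of each time point and find regions that are close in the capped distance. Such regions can still differ greatly at a few times, so we then inspect the raw data at selected times.

Fix $\tau$ with $\tau^q\ge K/\alpha$, and define
$$g(x)=2\tau^2\big(1-e^{-x^2/(2\tau^2)}\big),\qquad D_{ij}=\sum_tg(Z_{i,t}-Z_{j,t}),\qquad\rho_{ij}^2=\sum_tg(\mu_{i,t}-\mu_{j,t}).$$
Coordinatewise transformations of this kind are used by Sarkar and Ghosh (2016). We have
$$\tfrac34\min(x^2,\tau^2)\le g(x)\le\min(x^2,2\tau^2). \tag{5}$$

**Algorithm 1.** The inputs are $\tau$ and $m$. The constant $C_1=C_1(q)$ is fixed in (7) below.

1. Find a permutation $\pi$ without fixed points that minimizes $\sum_jD_{j,\pi(j)}$. This is a shortest cycle cover.
2. Join $i\ne j$ by an edge if
$$\widetilde D_{ij}:=D_{ij}+D_{\pi(i),\pi(j)}-D_{i,\pi(i)}-D_{j,\pi(j)}\le392\,C_1\tau^2.$$
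3. For each edge $ij$, let $U_{ij}$ be the set of regions adjacent to $i$ or to $j$. Call a time $t$ *active* for this edge if the $m$th largest of the values $Z_{k,t}$, $k\in U_{ij}$, exceeds the $m$th smallest by more than $3\tau$.
4. Delete, simultaneously, all edges $ij$ for which $|Z_{i,t}-Z_{j,t}|>3\tau$ at some active time. Return the components.

Step 1 is an assignment problem. The whole algorithm takes $O(K^3T)$ operations.

**Theorem 3.** Let Assumption 2 hold with $m\ge2$. Let the errors be independent with mean zero and $E|\varepsilon_{j,t}|^q\le\sigma^q$, but not necessarily identically distributed. There is $C_2=C_2(q)$ such that, if
$$C_2\sigma\max\{(T\ell)^{1/4},\psi_2,\psi_3\}\le\tau\le\Delta/C_2,$$
then Algorithm 1 returns $\mathcal C$ with probability at least $1-\alpha$.

For the proof, let $\phi(x)$ be the function $\omega\mapsto\tau e^{\sqrt{-1}\,\omega x/\tau}$. We regard it as an element of $L^2$ of the standard normal law, viewed as a real Hilbert space. Then $\|\phi(x)\|=\tau$ and $\|\phi(x)-\phi(y)\|^2=g(x-y)$, so $\rho$ is a pseudometric. From now until the end of Section 2.4, put
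$$X_j=(\phi(Z_{j,t}))_{t\le T},\qquad\nu_j=EX_j,\qquad\xi_j=X_j-\nu_j,\qquad r_j=\|\xi_j\|^2.$$
Since $\|\xi_{j,t}\|\le\min(2\tau,|\varepsilon_{j,t}|+1)$, condition (2) holds.

The characteristic function $\chi$ of any error satisfies $|\chi(s)-1|\le s^2/2$. Hence $\|\nu_{j,t}-\phi(\mu_{j,t})\|\le1/\tau$, and
$$\big|\|\nu_i-\nu_j\|-\rho_{ij}\big|\le2\sqrt T/\tau. \tag{6}$$
For $i\ne j$ we have $D_{ij}=\|X_i-X_j\|^2=r_i+r_j+w_{ij}$, where
$$w_{ij}=\|\nu_i-\nu_j\|^2+2\langle\nu_i-\nu_j,\xi_i-\xi_j\rangle-2\langle\xi_i,\xi_j\rangle.$$
By (6), there is $C_1\ge1$ such that, on the event (3),
$$\tfrac12d_{ij}^2-\gamma\le w_{ij}\le2d_{ij}^2+\gamma\qquad\text{for any }\gamma\ge C_1(\tau^2+T\ell/\tau^2). \tag{7}$$
This holds both for $d_{ij}=\rho_{ij}$ and for $d_{ij}=\|\nu_i-\nu_j\|$.

The terms $r_j$ may fluctuate by much more than $\gamma$, but they contribute the same total to every cycle cover. Li, Kluger and Landa (2025) used this invariance to correct distances, and they bounded the average error under sub-Gaussian noise. The next lemma gives a bound for every region.

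We recall the duality theorem for the assignment problem (Kuhn, 1955). There are $u_i,u'_j$ with $u_i+u'_j\le D_{ij}$ for $i\ne j$ and $\sum_j(u_j+u'_j)=\sum_jD_{j,\pi(j)}$. Define the *potentials* $\hat r_j=(u_j+u'_j)/2$. By symmetry, $\hat r_i+\hat r_j\le D_{ij}$ for $i\ne j$. Summing over the cover shows that equality holds when $j=\pi(i)$.

**Lemma 2.** Consider a set of regions divided into classes of size at least two. Suppose that $w_{ij}$ satisfies the bounds in (7) for some $\gamma$ and some pseudometric $d$ that vanishes within classes. Then, for $i\ne j$:

(a) If $i\sim j$, then $\widetilde D_{ij}\le196\gamma$.

(b) If $\widetilde D_{ij}\le196\gamma$, then $d_{ij}^2\le440\gamma$.

(c) If all classes have size at least three, then $|\hat r_j-r_j|\le7\gamma$.

*Proof of Lemma 2.* Put $b_j=\hat r_j-r_j$. Then $b_i+b_j\le w_{ij}$, with equality on the edges of the cover. Call a region *exceptional* if its class has exactly two members and they form a cycle of $\pi$. The other regions form a union of classes and also a union of cycles.

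Let $j$ maximize $b_j$ among the nonexceptional regions, if there are any. Some $j'\sim j$ with $j'\ne j$ has a neighbor $k\ne j$ in the cover. Otherwise $\pi(j')=\pi^{-1}(j')=j$ for every such $j'$, and $j$ would be exceptional. The region $k$ is nonexceptional, so
$$w_{j'k}=b_{j'}+b_k\le b_{j'}+b_j\le w_{jj'}\le\gamma.$$
It follows that $d_{jk}^2=d_{j'k}^2\le4\gamma$ and $w_{jk}\le9\gamma$. Therefore
$$2b_j=(b_j+b_{j'})+(b_j+b_k)-w_{j'k}\le11\gamma.$$
For every nonexceptional $i$ we obtain $w_{i,\pi(i)}\le11\gamma$ and $b_i=w_{i,\pi(i)}-b_{\pi(i)}\ge-13\gamma/2$. This proves (c).

For exceptional $i$ we have $w_{i,\pi(i)}\le\gamma$. Thus every $i$ satisfies $-\gamma\le w_{i,\pi(i)}\le11\gamma$ and $d_{i,\pi(i)}^2\le24\gamma$. Now
$$\widetilde D_{ij}=w_{ij}+w_{\pi(i),\pi(j)}-w_{i,\pi(i)}-w_{j,\pi(j)}.$$
If $i\sim j$, then $d^2_{\pi(i),\pi(j)}\le96\gamma$, so $\widetilde D_{ij}\le\gamma+193\gamma+2\gamma$. For any pair, $\widetilde D_{ij}\ge d_{ij}^2/2-24\gamma$. These bounds give (a) and (b). ∎

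Call a graph on the regions *$B$-coarse* if any two regions in the same class are adjacent and every edge $ij$ has $\rho_{ij}\le B\tau$.

**Lemma 3.** Let Assumption 2 hold, with errors as in Theorem 3. Suppose that $B\ge1$, $\tau^q\ge\max(48B^2\psi_2^q,\,4e\psi_3^q)$ and $\Delta\ge6B\tau$. On an event of probability at least $1-\alpha/2$, Steps 3–4 return $\mathcal C$ from every $B$-coarse graph.

*Proof of Lemma 3.* Define the deterministic set of times
$$J=\{t:\ |\mu_{k,t}-\mu_{k',t}|>\tau\text{ for some }k,k'\text{ with }\rho_{kk'}\le3B\tau\}.$$
We first bound $|J|$ by a dimension count. Let $f_1,\dots,f_p$, with $p\le N$, be an orthonormal basis of the span of the vectors $(\phi(\mu_{k,t}))_{t\le T}$, $1\le k\le K$. For $t\in J$, normalize the difference of the two vectors that witness $t\in J$. By (5), this gives a unit vector $u$ in the span with $\|u_t\|^2\ge1/(12B^2)$. By the Cauchy–Schwarz inequality, $\|u_t\|^2\le\sum_s\|f_{s,t}\|^2$. The right side sums over $t$ to $p$. Hence $|J|\le12B^2\min(N,T)$.

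Consider the following two events.

* (E1) We have $|\varepsilon_{j,t}|\le\tau$ for all $j$ and all $t\in J$.
* (E2) At every time, fewer than $m$ regions have $|\varepsilon_{j,t}|>\tau$.

The first fails with probability at most $K|J|\tau^{-q}\le\alpha/4$. The second fails with probability at most $T\{eK/(m\tau^q)\}^m\le\alpha/4$. Assume that both hold, and let $ij$ be an edge of a $B$-coarse graph. The set $U_{ij}$ contains the classes of $i$ and $j$, and its $\rho$-diameter is at most $3B\tau$.

Let $t$ be active. By (E2), one of the $m$ largest values and one of the $m$ smallest have errors of size at most $\tau$. Their means differ by more than $\tau$, so $t\in J$. If $i\sim j$, then (E1) gives $|Z_{i,t}-Z_{j,t}|\le2\tau$. Thus no within-class edge is deleted.

Now let $i\not\sim j$. If $|\mu_{i,t}-\mu_{j,t}|\le5\tau$ for all $t$, then (5) gives $\|\mu_i-\mu_j\|^2\le\frac{100}3B^2\tau^2<\Delta^2$, a contradiction. So the means differ by more than $5\tau$ at some time $t$, and this time lies in $J$. By (E1), all observations at time $t$ from one of the two classes exceed all those from the other by more than $3\tau$. Both classes have at least $m$ members, so $t$ is active and the edge is deleted. ∎

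*Proof of Theorem 3.* Since $\tau^4\ge T\ell$, on the event (3) we may take $\gamma=2C_1\tau^2$ and $d=\rho$ in (7). By Lemma 2, the graph of Step 2 is $B$-coarse with $B^2=880C_1$. For large $C_2$, Lemma 3 applies. ∎

If $m<10^4$, then $(T\ell)^{1/4}\le10\psi_1$. Taking $\tau=\Delta/C_2$ proves Theorem 1(i) for $2\le m<10^4$.

### 2.4 Refinement for large classes

Let Assumptions 1–2 hold with $m\ge10^4$. We replace Steps 1–2 by a construction that needs only
$$\tau^4\ge T\ell/m,\qquad\tau^q\ge K/\alpha. \tag{8}$$
Each region is represented by an average of other regions, chosen from a short list that is computed without it. Leave-one-out refinement is familiar from community detection (Gao, Ma, Zhang and Zhou, 2017). Here it is applied recursively.

Because the errors are i.i.d., $\nu_i=\nu_j$ whenever $i\sim j$. Also $|\chi(\omega/\tau)|\ge1/2$ for $|\omega|\le1$. With $x=\mu_{i,t}-\mu_{j,t}$, this gives
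$$\|\nu_{i,t}-\nu_{j,t}\|^2\ge c\tau^2\int_0^1\{1-\cos(\omega x/\tau)\}\,d\omega\ge c\min(x^2,\tau^2).$$
Hence
$$\rho_{ij}\le C\|\nu_i-\nu_j\|. \tag{9}$$

Put
$$n=\lfloor m/2\rfloor,\qquad H=\lceil100\log m\rceil,\qquad R_h=A\tau^2(0.99)^{-h},$$
where $A=A(q)$ is a large constant. Then $m-H\ge n+1$ and $R_H\ge Am\tau^2$. Below, $S$ and $S'$ are sets of exactly $n$ regions, and a bar denotes an average over such a set.

For each set $W$ of at most $H$ regions we define a *state* $(S_j^W,\hat r_j^W)_{j\notin W}$. It is computed from the data outside $W$, and its sets are disjoint from $W$. Given this state, for $S,S'$ disjoint from $W$ and for $j\in W$, put
$$\begin{aligned}
Q^W(S,S')&=\|\bar X_S-\bar X_{S'}\|^2-n^{-2}\sum_{i\in S\triangle S'}\hat r_i^W,\\
Q^W(j,S)&=\|X_j-\bar X_S\|^2-n^{-2}\sum_{i\in S}\hat r_i^W,\\
\Gamma^W(S)&=\frac1n\sum_{i\in S}\hat r_i^W-\frac1{2n(n-1)}\sum_{i\ne i'\in S}D_{ii'}.
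\end{aligned}$$

With $h=|W|$, call $S$ a *candidate* if $\Gamma^W(S)\ge0.97R_h$. Scan the candidates in a fixed order. Select $S$ if $Q^W(S,S')>R_h/2$ for every $S'$ already selected, and stop if $K$ sets have been selected. The list $\mathcal L^W$ consists of the selected sets and all the sets $S_i^W$. It has at most $2K$ members.

**Algorithm 2.**

1. If $|W|=H$, let $\hat r_j^W$ be the potentials of a shortest cycle cover of the regions outside $W$. Let $S_j^W$ consist of the $n$ regions $i\notin W\cup\{j\}$ with the smallest values of $D_{ij}-\hat r_i^W-\hat r_j^W$.
2. If $|W|<H$ and $j\notin W$, put $W'=W\cup\{j\}$. Let $\hat r_j^W$ be the minimum of $Q^{W'}(j,S)$ over $S\in\mathcal L^{W'}$, and let $S_j^W$ be a minimizer.
3. Join $i\ne j$ if $Q^\varnothing(S_i^\varnothing,S_j^\varnothing)\le5R_0$.

**Lemma 4.** There are constants $A$ and $B\ge1$, depending only on $q$, such that under (8) this graph is $B$-coarse with probability at least $1-\alpha/2$.

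*Proof of Lemma 4.* No constant $C$ in this proof depends on $A$.

*Step 1: bounds for all sets.* Apply Lemma 1(b) and (c) with $k=2n$ and $x=3$, noting that $T\ell/\tau^2\le3n\tau^2$. We obtain, for all $S,S',j$ and all signed sets $I$ with $|I|\le2n$,
$$\begin{gathered}
|\langle\bar\nu_S-\bar\nu_{S'},\bar\xi_S-\bar\xi_{S'}\rangle|\le C\tau\|\bar\nu_S-\bar\nu_{S'}\|,\qquad|\langle\nu_j-\bar\nu_S,\bar\xi_S\rangle|\le C\tau\|\nu_j-\bar\nu_S\|,\\
\Big|\sum_{i\ne i'\in I}s_is_{i'}\langle\xi_i,\xi_{i'}\rangle\Big|\le Cn^2\tau^2.
\end{gathered} \tag{10}$$
There are at most $3K^{4n}$ inequalities, so the failure probability is at most $6K^{4n}e^{-6n\ell}\le\alpha/8$.

By (2), $Ee^{r_i/(4\tau^2)}\le e^{2T/\tau^2}$. Hence $\max_ir_i\le8T+12\tau^2\ell$, except with probability $Ke^{-3\ell}\le\alpha/8$. Together with (8), (10) and $\ell^2\le C\tau^2$, this gives
$$\|\bar\xi_S\|^2\le C\tau^4/\ell \tag{11}$$
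for every $S$.

*Step 2: bounds for listed sets.* Fix $W$ with $|W|=h\ge1$, fix $j\in W$, and condition on the data outside $W$. This determines $\mathcal L^W$, and $\xi_j$ is independent of these data. Let $S\in\mathcal L^W$ satisfy (11), which is a property of the conditioning data. Apply Lemma 1(b) with $k=1$, and Lemma 1(a) with $u=\pm c\ell\bar\xi_S/(2\tau^2)$. Except with conditional probability $4e^{-4h\ell}$,
$$|\langle\nu_j-\bar\nu_S,\xi_j\rangle|\le Ch\tau\|\nu_j-\bar\nu_S\|,\qquad|\langle\xi_j,\bar\xi_S\rangle|\le Ch\tau^2. \tag{12}$$
There are at most $K^h$ pairs $(W,j)$. The total failure probability is at most $\sum_{h\ge1}8K^{h+1}e^{-4h\ell}\le\alpha/8$.

Thus (3), (10) and (12) hold together with probability at least $1-\alpha/2$. The rest of the proof is deterministic.

*Step 3: the invariant.* We show by downward induction on $h=|W|$ that, for all $j\notin W$,
$$\|\nu_j-\bar\nu_{S_j^W}\|^2-0.004R_h\le\hat r_j^W-r_j\le R_h. \tag{13}$$

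For $h=H$, apply Lemma 2(c) to the regions outside $W$, with $d_{ij}=\|\nu_i-\nu_j\|$ and $\gamma=2C_1m\tau^2$. It gives $|\hat r_j^W-r_j|\le7\gamma$. At least $n$ other members of the class of $j$ remain, and each has $D_{ij}-\hat r_i^W-\hat r_j^W\le15\gamma$. Every $i\in S_j^W$ satisfies the same inequality, so $d_{ij}^2\le60\gamma$ by (7). Thus (13) holds if $0.004R_H\ge67\gamma$, which is true for large $A$.

*Step 4: accuracy of the statistics.* Suppose that (13) holds for $W$, and write $R=R_h$. Put
$$V(S)=\frac1{2n(n-1)}\sum_{i\ne i'\in S}\|\nu_i-\nu_{i'}\|^2=\frac1{n-1}\sum_{i\in S}\|\nu_i-\bar\nu_S\|^2.$$
We claim that each of the following differences has absolute value at most $(z+R)/1000$:
$$\begin{aligned}
&Q^W(S,S')-z,&&z=\|\bar\nu_S-\bar\nu_{S'}\|^2;\\
&Q^W(j,S)-r_j-z,&&z=\|\nu_j-\bar\nu_S\|^2,\quad j\in W,\ S\in\mathcal L^W;\\
&\tfrac1n\textstyle\sum_{i\in S}(\hat r_i^W-r_i)-\Gamma^W(S)-z,\quad&&z=V(S).
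\end{aligned} \tag{14}$$

To check this, substitute $X_i=\nu_i+\xi_i$ and expand. The terms linear in $\xi$ total at most $C(h+1)\tau\sqrt z$ in absolute value. This follows from (10) and (12) in the first two lines, and from (3) and the Cauchy–Schwarz inequality in the third. The products of noise from distinct regions total at most $C(h+1)\tau^2$, by (10) and (12). The remaining diagonal terms cancel in the third line. In the first two they total at most $2R/n$, by (13).

Now $2/n\le1/2000$, and $(h+1)^2(0.99)^h$ is bounded in $h$. The claim therefore holds for all $h$ once $A$ is large.

*Step 5: the induction step.* Keep the assumptions of Step 4, and let $j\in W$. We first show that some $S\in\mathcal L^W$ satisfies
$$\|\nu_j-\bar\nu_S\|^2\le0.984R. \tag{15}$$
If some $i\sim j$ outside $W$ has $\hat r_i^W-r_i\le0.98R$, then (13) gives (15) with $S=S_i^W$.

Otherwise, take a set $S^\circ$ of $n$ members of the class of $j$ outside $W$. Since $V(S^\circ)=0$, (14) shows that $S^\circ$ is a candidate. By (13) and (14), every candidate $S$ has $V(S)\le0.04R$, so $\bar\nu_S$ is within $0.2\sqrt R$ of some $\nu_i$. Two candidates that are this close to the same $\nu_i$ have $Q^W<R/2$. Hence no more than $K$ candidates could be selected even without the stopping rule.

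It follows that some selected $S$, possibly $S^\circ$ itself, has $Q^W(S,S^\circ)\le R/2$. By (14), $\|\nu_j-\bar\nu_S\|^2\le0.51R$. This proves (15).

By (14) and (15),
$$\hat r_j^{W\setminus\{j\}}-r_j\le0.986R\le R_{h-1}.$$
For the minimizing set, (14) then gives $z\le R$, and so
$$\hat r_j^{W\setminus\{j\}}-r_j\ge z-0.002R\ge z-0.004R_{h-1}.$$
This is (13) at level $h-1$.

*Step 6: the graph.* At $h=0$, (13) gives $\|\nu_j-\bar\nu_{S_j^\varnothing}\|^2\le1.004R_0$ for all $j$. If $i\sim j$, then (14) gives $Q^\varnothing(S_i^\varnothing,S_j^\varnothing)\le5R_0$. Conversely, (14) and the triangle inequality give $\|\nu_i-\nu_j\|\le5\sqrt{R_0}$ for every edge. By (9), the graph is $B$-coarse with $B=C\sqrt A$. ∎

*Proof of Theorem 1(i).* Only the case $m\ge10^4$ remains. Take $\tau=\Delta/(6B)$, run Algorithm 2, and then apply Steps 3–4 of Algorithm 1. If $C_q$ is large, both (8) and the conditions of Lemma 3 hold. Lemmas 3 and 4 give $\mathcal A=\mathcal C$ with probability at least $1-\alpha$. ∎

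### 2.5 Lower bounds

*Proof of Theorem 1(ii).* Assumption 2 becomes weaker as $\Delta$ decreases. It therefore suffices, for whichever $\psi_k$ is largest, to find an error law and a separation $\Delta\ge c\psi_k$ at which no method has error probability at most $\alpha$ for all means. Suppose that such a method exists.

Each case uses a reference model $P_0$ and alternatives $P_s$ whose partitions differ from that of $P_0$. Let $G$ be the event that the method returns the partition of $P_0$. Then $P_0(G^c)\le\alpha$ and $P_s(G)\le\alpha$.

In the first two cases we construct events $F_s$ such that
$$P_s(\cdot)\ge\tfrac12P_0(\cdot\mid F_s),\qquad\sum_sP_0(F_s)=2\alpha,\qquad P_0\Big(\bigcup_sF_s\Big)\ge1-e^{-2\alpha}. \tag{16}$$
These properties give $P_0(G\cap F_s)\le2\alpha P_0(F_s)$, and therefore
$$2\alpha-2\alpha^2\le P_0\Big(\bigcup_sF_s\Big)\le\alpha+4\alpha^2.$$
This is false for $\alpha\le1/8$. Below, $\mathbf e_t$ is the $t$th coordinate vector.

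*The term $\psi_2$.* Let $k=\min(\lfloor N/2\rfloor,T)\ge\min(N,T)/3$. Under $P_0$ there are $k$ classes of size $m$, with means $\Delta\mathbf e_1,\dots,\Delta\mathbf e_k$. The other $K_0=K-km$ regions have mean zero, and $K_0\ge K/2>m$.

Put $p=2\alpha/(K_0k)\le1/8$ and $\Delta=(2p)^{-1/q}\ge c\psi_2$. Let each error equal $\Delta$ or $-\Delta$ with probability $p$ each, and zero otherwise. Assumption 1 holds.

For a region $j$ of mean zero and $t\le k$, let $P_{j,t}$ move $j$ to the class with mean $\Delta\mathbf e_t$, and let $F_{j,t}=\{Z_{j,t}=\Delta\}$. Under $P_{j,t}$, the event $\varepsilon_{j,t}=0$ has probability at least $3/4$, and given this event the data have law $P_0(\cdot\mid F_{j,t})$. Under $P_0$, the events $F_{j,t}$ are independent and have probability $p$. Thus (16) holds.

*The term $\psi_3$.* We may assume $\psi_3\ge\psi_2$, so that $\psi_3^q\ge8K$. Then
$$p_0:=\frac mK\Big(\frac{4\alpha}T\Big)^{1/m}\le\frac4{\psi_3^q}\le\frac1{2K}.$$
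The function $f(p)=\binom Kmp^m(1-p)^{K-m}$ satisfies $f(p_0)\ge\frac12(Kp_0/m)^m=2\alpha/T$. Choose $p\le p_0$ with $f(p)=2\alpha/T$, and put $\Delta=p^{-1/q}\ge c\psi_3$. Let $\varepsilon_{j,t}=\Delta(\beta_{j,t}-p)$, where the $\beta_{j,t}$ are independent Bernoulli$(p)$ variables. Assumption 1 holds.

Under $P_0$ all means are zero. For $|S|=m$, let $P_{S,t}$ give the regions in $S$ the mean $\Delta\mathbf e_t$. Let $F_{S,t}$ be the event that $Z_{j,t}=\Delta(1\{j\in S\}-p)$ for all $j$.

Under $P_{S,t}$, all the $\beta_{j,t}$ at time $t$ vanish with probability at least $1/2$. Given this event, the data have law $P_0(\cdot\mid F_{S,t})$. For fixed $t$ the events $F_{S,t}$ are disjoint. Under $P_0$, their unions are independent over $t$ and have probability $2\alpha/T$. Thus (16) holds again.

*The term $\psi_1$.* We place a prior on the unknown mean, as is usual for Gaussian mixtures (Ndaoud, 2022; Even, Giraud and Verzelen, 2024). Use standard normal errors, which satisfy Assumption 1 after rescaling by a constant depending on $q$.

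Fix a set $S$ of $m$ regions. Under $P_0$ they have mean $au$, where $u$ is uniform on $\{-1,1\}^T$, and all other means are zero. For $j\notin S$, let $P_j$ also give region $j$ the mean $au$. Choose $a$ so that $3mTa^4=\ell/2$. The separation is then $a\sqrt T=6^{-1/4}\psi_1$.

Let $Z_S$ denote the data in $S$. Given $Z_S$, the signs $u_t$ are independent with means $b_t=\tanh(a\sum_{i\in S}Z_{i,t})$. We have
$$Eb_t^2\le\min(1,ma^2+m^2a^4)\le2ma^2.$$
The likelihood ratio $L_j=dP_j/dP_0$ is the average of $\exp(a\langle u,Z_j\rangle-Ta^2/2)$ over this conditional law of $u$. Hence
$$E_0L_j^2=\{\cosh(a^2)+Eb_1^2\sinh(a^2)\}^T\le e^{3mTa^4}=\sqrt{K/\alpha}.$$
Under $P_0$ and given $Z_S$, the $L_j$ are independent with mean one. Their average $\bar L$ over the $K-m\ge K/2$ choices of $j$ therefore has $E_0\bar L^2\le1+2/\sqrt{K\alpha}$. By the Cauchy–Schwarz inequality,
$$(1-\alpha)^2\le\{E_0(\bar L1_{G^c})\}^2\le\alpha+2\sqrt{\alpha/K}.$$
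This is false for $\alpha\le1/8$ and $K\ge3$, which completes the proof. ∎

## 3 Examples

**The number of regions.** Let $q=4$. Keep $\sigma$, $N$ and the root mean square separation $\Delta/\sqrt T$ fixed, and let $T\to\infty$. Condition (1) requires $\Delta^2/T>8v$ and $K=o(T)$. By Theorem 1, any positive separation suffices, and the success probability can tend to one uniformly over the model exactly under the following conditions.

| Minimum class size | Necessary and sufficient condition |
|---|---|
| $m=1$ | $K=o(T)$ |
| $m=2$ | $K=o(T^{3/2})$ |
| any fixed $m$ | $K=o(T^{2-1/m})$ |
| $m\ge\log T$ | $K=o(T^2)$ |

Theorems 2 and 3 attain every row in polynomial time.

**The path method on two equal classes.** Let $K\ge4$ be even, and take two classes of size $K/2$ with means $0$ and $\Delta\mathbf e_1$. Put $a=(KT)^{1/q}$. Let each error equal $a$ or $-a$ with probability $1/(2KT)$ each, and zero otherwise, so that $\sigma=1$. With probability at least $1/e$, exactly one error is nonzero.

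Suppose that this happens and that $\Delta<a/2$. The affected region is at Euclidean distance greater than $\Delta$ from every other region. The path therefore first connects all the unaffected regions, using a between-class edge of Euclidean length $\Delta$. Any threshold that removes this edge also isolates the affected region.

So the path method needs $\Delta\ge(KT)^{1/q}/2$, however its threshold is chosen. The same argument applies to single linkage. For $q=4$, $K=T$ and fixed $\alpha$, these methods need a separation of order $T^{1/2}$. Algorithm 1 needs order $(T\log T)^{1/4}$, and the minimax order is $T^{1/4}$.

## 4 Discussion and Conclusions

Theorem 1 determines, up to constants depending on $q$, when exact clustering is possible under the error model of Shi, Chen and Dong (2021), and under any moment condition of order above two. Their path is rate optimal when a region may form a class on its own. When every region has a companion, large errors can be told apart from real differences, and the required separation can fall by a power of $T$. Theorem 3 also allows the variance to change across classes and time segments, as it does in the CSAS model.

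Some questions remain. The constants are not optimized, and the methods need a scale and a lower bound on the class size. Algorithm 2 does not run in polynomial time. It is needed only when $m$ is large and $(T\ell)^{1/4}$ dominates $\psi_2$ and $\psi_3$, and Even, Giraud and Verzelen (2024) give evidence of a computational barrier in part of that range, already for Gaussian errors. Finally, as in the original theorem, the errors are independent over time. The optimal separation under autoregressive dependence, and for $q\le2$, is not settled here.
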